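\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Asymptotic Optimality of Max-Weight and Whittle's Index for Age of
Information without Client Classes: Near-Linear Horizons from a Fresh Start,
and Widely Spread Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A base station sends updates to $M$ clients over unreliable channels and seeks
to minimize their weighted sum Age of Information. The Max-Weight and
Whittle's Index policies of Kadota et al.\ are close to optimal in
simulations, but published asymptotic optimality results require a fixed
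number of classes of identical clients. We prove two theorems for these
policies, unmodified, in which every client may have its own weight and
reliability.

First, suppose that all clients start fresh, that the frame length is fixed,
and that weights and reliabilities lie in a fixed positive range. Then both
policies are $(1+o(1))$-optimal over any horizon of $K$ frames with
$K/M\to\infty$ and $K=M^{1+o(1)}$. The same holds for the large networks
simulated by Kadota et al. Some limit on the horizon is necessary: with one
slot per frame, the conclusion can fail once $K/M^2\to\infty$. Second, over
the infinite horizon and from any initial ages, both policies are
$(1+O(D^{1/12}))$-optimal. Here $D\le1$ is the largest channel share of an
octave of ideal delivery rates, plus the largest ideal rate per frame.
\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{A}{ge} of Information (AoI) measures how old the newest update
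held by a destination is \cite{KYG}. When many clients share a channel, each
transmission to one of them lets the information of the others grow older. A
scheduler must therefore decide how often to serve each client, and it must
also serve each client regularly.

Kadota, Sinha, Uysal-Biyikoglu, Singh and Modiano \cite{K18} studied this
problem in a broadcast network where client $i$ has weight $\alpha_i$ and
channel reliability $p_i$. They solved the symmetric case, gave a lower bound
for the general case, and proposed a Max-Weight policy and a Whittle's Index
policy. In their simulations both policies come close to the lower bound, even
when all clients are different. Their guarantees for these two policies in
large networks, however, are factors of about four or more.

The lower bound is approached only if client $i$ is served at nearly constant
intervals, proportional to $1/\sqrt{\alpha_ip_i}$. Both policies serve a
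client, roughly, when its age times $\sqrt{\alpha_ip_i}$ reaches a threshold
common to the whole network. \emph{They are therefore close to optimal when
this threshold is nearly constant.} But the threshold is not a design
parameter. It is produced by the competition among the clients, and it may
oscillate.

Later work lowered the guarantee to a factor of two for variants of Max-Weight
\cite{KSM,BBS}. Asymptotic optimality of Whittle's index \cite{Whittle} for
AoI was studied in \cite{MKAE}, in the regime of Weber and Weiss \cite{WW}.
There the clients form a fixed number of classes, the number of channels is
proportional to the number of clients, and a recurrence condition is assumed.
That condition was removed in \cite{KAM} for particular settings of the same
model. For error-free channels, specially built periodic schedules give an
approximation scheme \cite{KSY}. For unreliable channels, \cite{WH} designs
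policies from a second-order approximation of AoI. None of these results shows
that the policies of \cite{K18} approach the optimum when all clients differ.

In this paper, we prove that they do in two regimes, shown in
Table~\ref{tab.results}. The first is the finite-horizon problem of
\cite{K18}, started with all ages equal to one, over horizons slightly longer
than linear in the number of clients. The second is the infinite-horizon
problem when the ideal delivery rates are spread over many scales. We also
show that the horizon in the first result cannot be made arbitrary. We do not
settle the horizons between $M^{1+o(1)}$ and $M^2$, and our error terms decay
too slowly to give useful numerical bounds for small networks.

\begin{table}[b]
\caption{Optimality ratio of Max-Weight and Whittle's Index for $M$ clients,
$K$ frames and a fixed number $T$ of slots per frame.}\label{tab.results}
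\centering
\begin{tabular}{lll}\toprule
Network & Horizon & Ratio\\ \midrule
bounded, fresh start & $M\ll K=M^{1+o(1)}$ & $1+o(1)$\\
same, with $T=1$ & $K\gg M^2$ & need not tend to $1$\\
widely spread rates & infinite & $1+O(D^{1/12})$\\ \bottomrule
\end{tabular}
\end{table}

The first proof extends the Round Robin lemma of \cite{K18}. After a fresh
start, the $m$th deliveries of the clients occur essentially in order of
$\alpha_ip_i$, for every $m$. An oscillating threshold would stretch this
ordered sequence exponentially in $m$, and the horizon is too short to contain
it. Several of the tools have precedents. Logarithmic Lyapunov functions were
used for FIFO fluid models by Bramson \cite{Bramson}. Comparing stretching
rates with growth of length is standard in dynamics \cite{Newhouse}, and
choosing a good scale by the pigeonhole principle is standard in analysis
\cite{Tao}. The second proof counts the service that can occur above a given
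level, in the spirit of analyses of bamboo trimming \cite{Kuszmaul}.

The paper is organized as follows. Sec.~\ref{sec.model} gives the model and
Sec.~\ref{sec.threshold} introduces the threshold. Sec.~\ref{sec.fresh} treats
the fresh start and Sec.~\ref{sec.infinite} the infinite horizon.
Sec.~\ref{sec.examples} applies the results to specific networks, and
Sec.~\ref{sec.conclusion} concludes.

\section{SYSTEM MODEL}\label{sec.model}
We use the model of \cite{K18}. A base station (BS) serves $M$ clients in
frames of $T$ slots. Each frame begins with one new packet per client, and
older packets are discarded. In each slot the BS may transmit one undelivered
packet. A transmission to client $i$ succeeds with probability $p_i\in(0,1]$,
independently of the past, and the BS learns the outcome at once. The class of
non-anticipative policies is $\Pi$.

\subsection{Age of Information Formulation}
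The age of client $i$ in frame $k$ is $h_{k,i}$. We have $h_{k+1,i}=1$ if the
client receives its packet in frame $k$, and $h_{k+1,i}=h_{k,i}+1$ otherwise.
A \emph{fresh start} means that $h_{1,i}=1$ for all $i$. Given weights
$\alpha_i>0$, the objective is to minimize $\E[J_K^\pi]$, where
\begin{equation}
J_K^\pi=\frac{1}{KM}\sum_{k=1}^K\sum_{i=1}^M\alpha_ih_{k,i}\;.
\end{equation}
A policy is $\rho$-optimal if its objective is at most $\rho$ times the
minimum. Let $S=\sum_i\sqrt{\alpha_i/p_i}$. By \cite[Theorem~6]{K18}, as
$K\to\infty$ the objective of every policy is at least
\begin{equation}\label{eq.LB}
L_B=\frac{S^2}{2MT}+\frac{1}{2M}\sum_{i=1}^M\alpha_i\;.
\end{equation}
This bound corresponds to giving client $i$ the \emph{share} $\mu_i$ of the
slots, and hence the \emph{ideal rate} of $q_i$ deliveries per slot, where
\begin{equation}
\mu_i=\frac{\sqrt{\alpha_i/p_i}}{S}\;,\qquad
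q_i=p_i\mu_i=\frac{\sqrt{\alpha_ip_i}}{S}\;.
\end{equation}
Write $\mu_{\max}$ and $q_{\max}$ for their largest values, and define
\begin{equation}
\xi=\mu_{\max}+Tq_{\max}\;,\qquad n=KTq_{\max}\;.
\end{equation}
The number $\xi$ is small when no client dominates and frames are short
compared with the ideal inter-delivery times. The number $n$ is the horizon in
units of the shortest such time.

\subsection{Scheduling Policies}
The two policies of \cite{K18} have a common form.

\emph{In each slot, the BS serves a client with the largest value of
$\alpha_ip_ih_{k,i}(h_{k,i}+Y_i)$ among those whose packet is undelivered.
Max-Weight uses $Y_i=2$. Whittle's Index uses
$Y_i=(1+(1-p_i)^T)/(1-(1-p_i)^T)$.}

Our results hold for both policies and for any rule that breaks ties. Unless
stated otherwise, the start is fresh.

\section{THE COMMON THRESHOLD}\label{sec.threshold}
Rescale time so that a slot lasts $q_{\max}$. A frame then lasts
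$\Delta=Tq_{\max}$ and the horizon is $(0,n]$. Put
\begin{equation}
r_i=q_i/q_{\max}\le1\;,\qquad w_i=q_{\max}/p_i\;.
\end{equation}
We call $w_i$ the \emph{mass} of client $i$. It is the mean transmission time
per delivery, and $w_ir_i=\mu_i$.

Deliveries in frame $k$ are dated $t_k=k\Delta$. The deliveries to client $i$
cut $(0,n]$ into \emph{gaps}. On a gap $(a,b]$ define
\[
y_i(t)=r_i(t-a)\;,\qquad z_i(t)=y_i(b)\;.
\]
Then $\int z_i=2\int y_i$ and $\int z_i^2=3\int y_i^2$. Since
$y_i(t_k)=q_iTh_{k,i}$ and $\alpha_i=S^2\mu_iq_i$, every policy satisfies
\begin{equation}\label{eq.V}
J_K^\pi=\frac{S^2V}{2MT}+\frac{1}{2M}\sum_i\alpha_i\,,\quad
V=\frac2n\sum_i\mu_i\int_0^n y_i\,dt\,.
\end{equation}
Thus $L_B$ corresponds to $V=1$.

The \emph{threshold} is $\theta(t)=\max_iy_i(t)$, with $\theta(0)=0$. It is
left-continuous and rises with slope at most one. Its right limit
$\theta(t_k+)$ is the largest $y_i(t_k)$ among clients left undelivered in
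frame $k$, or zero if there are none.

\begin{remark}\label{rem.threshold}
Under either policy, every client $i$ scheduled in frame $k$ has
$y_i(t_k)\ge\theta(t_k+)-\xi$.
\end{remark}

Indeed, the policies rank clients by $q_iT\sqrt{h_{k,i}(h_{k,i}+Y_i)}$, which
lies between $y_i(t_k)$ and $y_i(t_k)+q_iTY_i/2$. The inequality
$(1-p)^T\le1/(1+pT)$ gives $Y_i/2\le1+1/(p_iT)$, so $q_iTY_i/2\le\xi$. Our
upper bounds use only this remark and the fact that the BS idles only when all
packets are delivered.

For a process $g$, write $\av g=\frac1n\E\int_0^ng\,dt$. Let
$\hat\theta=(\theta-2\xi)^+$.

\begin{lemma}[Balance]\label{lem.balance}
Under either policy, for every nondecreasing function $\varphi\ge0$,
\begin{equation}\label{eq.balance}
\av{\hat\theta\varphi(\hat\theta)}\le\sum_i\mu_i\av{\varphi(z_i)}\;.
\end{equation}
In particular $\av\theta\le1+2\xi$. If $\xi\le1$, then $\av{\theta^2}$ is
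bounded by an absolute constant.
\end{lemma}

\begin{proof}
Credit each slot of frame $k$ with $q_{\max}\,y\varphi(y)$, where $y=y_i(t_k)$
if client $i$ is scheduled and $y=0$ if the slot is idle. On $(t_k,t_{k+1}]$
we have $\theta\le\theta(t_k+)+\Delta$, so $\hat\theta\le y$ by
Remark~\ref{rem.threshold}. Also $\hat\theta=0$ in the first frame. The total
credit is therefore at least $\int_0^n\hat\theta\varphi(\hat\theta)\,dt$.

Since $w_ip_i=q_{\max}$, the expected total is unchanged if we instead credit
$w_i\,y\varphi(y)$ for each delivery. For a delivery that ends the gap
$(a,b]$, this amount is $\mu_i\int_a^b\varphi(z_i)\,dt$. This proves
\eqref{eq.balance}. Taking $\varphi=1$ gives $\av{\hat\theta}\le1$, and taking
$\varphi(y)=y$ gives $\av{\hat\theta^2}\le\E[V]\le2\av\theta$.
\end{proof}

\section{OPTIMALITY FROM A FRESH START}\label{sec.fresh}
In this section we prove the main result. Its moment condition says that
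clients much slower than the fastest one have a small total share.

\begin{theorem}[Fresh Start]\label{theo.fresh}
For every $B\ge1$ and $\zeta>0$ there are $n_0$ and $\gamma>0$ with the
following property. Consider any network with a fresh start such that
\begin{equation}\label{eq.hyp}
\sum_{i=1}^M\mu_i\sqrt{\frac{q_{\max}}{q_i}}\le B
\quad\mbox{and}\quad n_0\le n\le\xi^{-\gamma}\;.
\end{equation}
Then Max-Weight and Whittle's Index are $(1+\zeta)$-optimal for the horizon
$K$, and both have $\E[J_K]\le(1+\zeta)L_B$.
\end{theorem}

Arguing by contradiction, it suffices to consider a sequence of networks with
fixed $B$ along which
\begin{equation}\label{eq.seq}
n\to\infty\;,\quad \xi\to0\;,\quad \log n/\log(1/\xi)\to0\;,
\end{equation}
and to show that both ratios are at most $1+o(1)$. We work far enough along
this sequence throughout. Constants $C$ depend only on $B$. We set
$\varepsilon=\xi^{1/3}$, which tends to zero faster than every power of $1/n$.
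The moment condition gives, for all $\varrho>0$,
\begin{equation}\label{eq.tails}
\sum_{r_i<\varrho}\mu_i\le B\sqrt\varrho\;,\qquad
\sum_{r_i\ge\varrho}w_i\le B/\sqrt\varrho\;.
\end{equation}

\subsection{Finite-Horizon Lower Bound}
\begin{lemma}[Lower Bound]\label{lem.lower}
Every policy in $\Pi$ has $\E[V]\ge1-3B/\sqrt n$.
\end{lemma}

\begin{proof}
A client with $N_i$ deliveries has at most $N_i+1$ gaps. By the Cauchy--Schwarz
and AM--GM inequalities, its contribution to $V$ is at least
\[
\frac{\mu_ir_in}{N_i+1}\ge2\mu_i-\frac{w_i(N_i+1)}{n}\;.
\]
Sum over the clients with $r_i\ge1/n$, and use \eqref{eq.tails} and
$\sum_iw_i\E[N_i]\le n$.
\end{proof}

\subsection{Order of Deliveries}
Let $r_0=1/(4B^2)$ and $r_*=r_0/(8n)$. Call client $i$ \emph{active} if
$r_i\ge r_*$. Let $\lambda$ be the measure on $[0,n]$ that places mass $w_i$
at the date of each delivery to an active client $i$.

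\begin{lemma}[Typical Sample Paths]\label{lem.typical}
On an event $\mathcal G$ of probability $1-o(1)$, the following hold.
\begin{enumerate}[(i)]
\item Every interval $I\subset[0,n]$ has $\lambda(I)\le|I|+\varepsilon$. If
$I\subset[1/n,n]$, then also $\lambda(I)\ge|I|-\varepsilon$.
\item Each delivery in $[1/n,n]$ ends a gap of length at least $r_0/(2n)$, and
each client has at most $Cn$ such deliveries.
\end{enumerate}
\end{lemma}

\begin{proof}
Over the slots in which an active client $i$ is scheduled, add
$w_i\mathbf 1\{\mbox{success}\}-q_{\max}$. These sums form a martingale whose
variance is at most $n\max_{\rm active}w_i\le n\xi/r_*$. Let $\mathcal G$ be
the event that it stays within $\varepsilon/4$ of zero. By Kolmogorov's
inequality, $\mathcal G$ fails with probability at most $Cn^2\xi^{1/3}$. On
$\mathcal G$ the upper bound in (i) holds, because $\Delta\le\varepsilon/2$.

By \eqref{eq.tails}, the clients with $r_i\ge r_0$ have total share, and hence
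total mass, at least $1/2$. They cannot all receive a packet in an interval of
length $1/4$. Thus $\theta(t+)\ge r_0\min(t,1/4)$, and the BS never idles. By
Remark~\ref{rem.threshold}, a client scheduled in a frame dated $t\ge1/n$ has
\[
y_i(t)\ge(r_0/2)\min(t,1/4)\;.
\]
Since $y_i(t)\le r_it$, this client is active, which gives the lower bound in
(i). Since $r_i\le1$, its current gap has length at least $r_0/(2n)$, and at
least $r_0/8$ if $t\ge1/4$. This gives (ii).
\end{proof}

Fix a sample path in $\mathcal G$. Call an active client \emph{regular} if it
has no delivery before time $1/n$. The other active clients have total mass at
most $1/n+\varepsilon$, so together they contribute at most $C$ to $\lambda$.
The regular clients have total mass $U\le C\sqrt n$, by \eqref{eq.tails}.

Let $t_{m,i}$ be the date of the $m$th delivery to a regular client $i$, with
$t_{0,i}=0$ and with $t_{m,i}=\infty$ if there is none within the horizon. We
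refer to these dates, for fixed $m$, as \emph{round} $m$. For $u\in(0,U]$,
define the quantiles
\begin{align*}
\tau_m(u)&=\inf\Big\{t:\sum_{i:\,t_{m,i}\le t}w_i\ge u\Big\}\;,\\
r(u)&=\sup\Big\{\varrho:\sum_{i:\,r_i\ge\varrho}w_i\ge u\Big\}\;,
\end{align*}
where the sums are over regular clients. The function $\tau_m$ is
nondecreasing, $r$ is nonincreasing, and $\int_0^Ur(u)\,du\le1$. The next
lemma says that each quantile behaves like a single client of rate $r(u)$.

\begin{lemma}[Ordered Rounds]\label{lem.order}
If $m\ge1$ and $t=\tau_m(u)\le n$, then
\begin{equation}\label{eq.order}
\theta(t+)-\varepsilon\le r(u)\big(\tau_m(u)-\tau_{m-1}(u)\big)
\le\theta(t)+\varepsilon\;.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app.order}.

\subsection{Flatness of the Threshold}
The function $t-\theta(t)$ is nondecreasing. Let $\nu$ be its measure, so that
\[
\nu([a,b])=b-a+\theta(a)-\theta(b+)\;,\qquad\nu([0,n])\le n\;.
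\]
For an interval $I$, the density $f(I)=\nu(I)/|I|$ is one minus the mean slope
of $\theta$ on $I$. Its arithmetic mean over the horizon is at most one. We
now show that a geometric mean of such densities is at least about one.

\begin{lemma}[Stretching]\label{lem.stretch}
For every $\delta\in[\sqrt\varepsilon,1/n]$ there is a finite list
$\mathcal I$ of closed subintervals of $[0,n]$ such that:
\begin{enumerate}[(i)]
\item each $I\in\mathcal I$ supports a measure $\lambda_I$ of mass $\delta$,
and $\sum_I\lambda_I\le\lambda$;
\item $\delta|\mathcal I|=n+O(\sqrt n)$;
\item $|I|\ge\delta/2$ for each $I$, and $\sum_I|I|\le Cn^2$;
\item $\delta\sum_I\log\big(f(I)+4\varepsilon/\delta\big)\ge-2\log n-C$.
\end{enumerate}
\end{lemma}

\begin{proof}
For integers $m,l\ge1$ with $(l+1)\delta\le U$ and
$\tau_m((l+1)\delta)\le n$, let
\[
I_{m,l}=[\tau_m(l\delta),\tau_m((l+1)\delta)]\;,\qquad g_{m,l}=|I_{m,l}|\;.
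\]
Attach to $I_{m,l}$ the image under $\tau_m$ of Lebesgue measure on
$(l\delta,(l+1)\delta]$. These measures sum to at most $\lambda$. In
particular, $g_{m,l}\ge\delta-\varepsilon\ge\delta/2$. Let $\mathcal I$
consist of the $I_{m,l}$ with $m\ge2$. Then (i) holds.

There are at most $Cn$ rounds, and the intervals of one round have disjoint
interiors. This gives (iii). The part of $\lambda$ that is not used has mass
at most $C$ from clients that are not regular, $U$ from the first round, and
$2\delta$ from each later round. Since $\lambda([0,n])=n+O(1)$, we obtain
(ii).

For (iv), let $I=I_{m,l}=[a,b]$ with $m\ge2$, and put $\bar r_l=r(l\delta)$.
Apply \eqref{eq.order} at both endpoints and use
$r((l+1)\delta)\le\bar r_l$. This gives
\begin{align*}
\bar r_l(g_{m,l}-g_{m-1,l})&\ge\theta(b+)-\theta(a)-2\varepsilon\\
&=g_{m,l}-\nu(I)-2\varepsilon\;.
\end{align*}
Divide by $g_{m,l}$ and use the weighted AM--GM inequality:
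\begin{equation}\label{eq.key}
f(I)+\frac{4\varepsilon}{\delta}\ge
1-\bar r_l+\bar r_l\frac{g_{m-1,l}}{g_{m,l}}\ge
\Big(\frac{g_{m-1,l}}{g_{m,l}}\Big)^{\bar r_l}.
\end{equation}
For fixed $l$, the logarithms of the right side telescope. Let $\bar g_l$ be
the length of the last interval of $\mathcal I$ with this $l$. Since
$g_{1,l}\ge\delta/2$, the left side of (iv) is at least
$-\sum_l\delta\bar r_l\log(2\bar g_l/\delta)$. Now use
$\log x\le2\log n+x/n^2$, together with $\sum_l\delta\bar r_l\le1$ and
$\sum_l\bar g_l\le Cn^2$.
\end{proof}

If the two means were taken over the same intervals, the densities would have
to be close to one. However, the intervals in $\mathcal I$ have unequal
lengths that depend on $\theta$. The next lemma overcomes this by finding a
range of scales on which the density of $\nu$ hardly changes. This is the step
that requires $n=\xi^{-o(1)}$. Define the largest rise within time $L$ by
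\[
\omega_L(t)=\sup\{\theta(t')-\theta(t):t\le t'\le\min(t+L,n)\}\le L\;.
\]

\begin{lemma}[Flatness]\label{lem.flat}
For each fixed $L$, we have $\frac1n\int_0^n\omega_L\,dt\to0$, uniformly over
the sample paths in $\mathcal G$.
\end{lemma}

The proof is in Appendix~\ref{app.flat}.

\begin{proof}[Proof of Theorem~\ref{theo.fresh}]
Fix $\varrho$ and $L$. Consider a gap $(a,b]$ of a client with
$r_i\ge\varrho$. If $b-a\le L$, then
\[
2\int_a^by_i\le(b-a)\theta(b)\le\int_a^b(\theta+\omega_L)\;.
\]
If $b-a>L$, then
\[
2\int_a^by_i=\frac{3}{r_i(b-a)}\int_a^by_i^2
\le\frac{3}{\varrho L}\int_a^b\theta^2\;.
\]
For clients with $r_i<\varrho$ we use $y_i\le\theta$ and \eqref{eq.tails}.
Summing gives
\[
\E[V]\le(1+2B\sqrt\varrho)\av\theta+\av{\omega_L}
+\frac{3\av{\theta^2}}{\varrho L}\;.
\]
Lemmas~\ref{lem.typical} and~\ref{lem.flat} give $\av{\omega_L}\to0$. By
Lemma~\ref{lem.balance},
\[
\limsup\E[V]\le1+2B\sqrt\varrho+C/(\varrho L)\;.
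\]
Let $L\to\infty$ and then $\varrho\to0$ to get $\E[V]\le1+o(1)$. The theorem
follows from \eqref{eq.V} and Lemma~\ref{lem.lower}.
\end{proof}

\section{INFINITE-HORIZON GUARANTEES}\label{sec.infinite}
\subsection{Widely Spread Rates}
A different mechanism steadies the threshold when no time scale carries much
of the traffic. To hold the threshold high, many clients must become due
together. Much faster clients cannot fill the channel at a high threshold, and
much slower clients do not age enough in the time available. Define
\begin{equation}
D=\max_{x>0}\sum_{i:\,x\le q_i\le2x}\mu_i\;+\;Tq_{\max}\;\ge\;\xi\;.
\end{equation}

\begin{theorem}[Widely Spread Rates]\label{theo.spread}
There is an absolute constant $C$ such that, in every network with $D\le1$ and
from any initial ages, Max-Weight and Whittle's Index satisfy
\begin{equation}
\limsup_{K\to\infty}\E[J_K]\le(1+CD^{1/12})L_B\;.
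\end{equation}
From a fresh start, the same bound holds for every $K$.
\end{theorem}

\begin{proof}
Suppose first that the start is fresh, and let $\eta=D^{1/6}\in[D,1]$. Fix a
client $i$ and $0\le k<K$. Condition on the history through frame $k$, and put
$x=\max(\theta(t_k+),1)$. We claim that the event
$\mathcal A=\{z_i(t_{k+1})>x+4\eta\}$ has conditional probability at most
$160Dx/\eta^4$.

Consider the window of frames $k'$ for which
\[
x+2\eta\le y_i(t_k+)+r_i(t_{k'}-t_k)\le x+4\eta\;.
\]
The window is determined by the history, and its duration is
$\ell\ge2\eta/r_i-\Delta\ge\eta/r_i$. On $\mathcal A$, it lies within the
horizon and client $i$ is undelivered throughout. So no slot in it is idle,
and by Remark~\ref{rem.threshold} every client $j$ scheduled in it has
$y_j(t_{k'})\ge x+\eta$.

Since $y_j(t_k+)\le x$, such a client has $r_j(t_{k'}-t_k)\ge\eta$. Also
$r_i(t_{k'}-t_k)\le5x$. Hence $j$ belongs to
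$\mathcal F=\{j:r_j\ge\eta r_i/(5x)\}$. Summing $w_j=\mu_j/r_j$ over octaves,
\[
\sum_{j\in\mathcal F}w_j\le\frac{10Dx}{\eta r_i}\le\beta\ell\;,
\qquad\mbox{where }\beta=\frac{10Dx}{\eta^2}\;.
\]
On $\mathcal A$, deliveries to $j$ in the window are at least $(1+\eta)/r_j$
apart. The total mass delivered there is thus at most
\[
\sum_{j\in\mathcal F}w_j\Big(1+\frac{r_j\ell}{1+\eta}\Big)
\le\ell\Big(\beta+1-\frac\eta2\Big)\;.
\]
Let $Z$ be the sum of $w_j\mathbf 1\{\mbox{success}\}-q_{\max}$ over the slots
of the window in which some $j\in\mathcal F$ is scheduled. It has conditional
mean zero and variance at most
$\ell\max_{\mathcal F}w_j\le\beta\ell^2$. On $\mathcal A$ we have
$Z\le-\ell(\eta/2-\beta)$. If $\beta\le\eta/4$, Chebyshev's inequality bounds
the probability of $\mathcal A$ by $16\beta/\eta^2$. Otherwise this bound
exceeds one. The claim follows.

On $(t_k,t_{k+1}]$, the function $z_i$ is constant and
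$\theta\ge\theta(t_k+)$. Moreover $\av{z_i^2}\le3\av{\theta^2}\le C$. The
claim and the Cauchy--Schwarz inequality give
\begin{align*}
e&:=\sum_i\mu_i\av{(z_i-\max(\theta,1))^+}\\
&\le4\eta+C\sqrt D/\eta^2=O(D^{1/6})\;.
\end{align*}
Now apply \eqref{eq.balance} with $\varphi(y)=(y-1)^+$:
\[
\av{\hat\theta(\hat\theta-1)^+}\le\av{(\theta-1)^+}+e
\le\av{(\hat\theta-1)^+}+2\xi+e\;.
\]
Therefore $\av{((\hat\theta-1)^+)^2}\le2\xi+e$, and
\[
\E[V]=\sum_i\mu_i\av{z_i}\le1+\av{(\theta-1)^+}+e\le1+CD^{1/12}\;.
\]
By \eqref{eq.V}, this proves the bound for a fresh start.

For other initial ages, the first gap of each client begins before time zero.
Let $b_i$ be its right end, and keep the network fixed as $K\to\infty$. The
claim is unaffected, and $\int z_i^2\le3\int y_i^2$ still holds. Inequality
\eqref{eq.balance} acquires an error $O(1/n)$ when $\varphi=1$, so $\av\theta$
stays bounded. As $r_ib_i^2/2\le\int_0^n\theta\,dt$, we get
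$\E[b_i]=O(\sqrt n)$. For the other two choices of $\varphi$, and in the
identity $\E[V]=\sum_i\mu_i\av{z_i}$, the error is
$O((1+\sum_i\E[b_i])/n)$, which vanishes.
\end{proof}

\subsection{Periodic Restarts}
When the rates are not spread, a small change in either policy carries
Theorem~\ref{theo.fresh} to long horizons.

\emph{The restarted policy computes its indices from age counters that are all
reset to one every $K_0$ frames.}

The true ages, which determine the objective, are not reset.

\begin{corollary}[Restarts]\label{cor.restart}
Consider a sequence of networks with a fresh start in which
$\max_i\alpha_ip_i/\min_i\alpha_ip_i$ is bounded and $n=K_0Tq_{\max}$
satisfies \eqref{eq.seq}. If $K/K_0\to\infty$, or if the horizon is infinite,
the restarted policy has objective at most $(1+o(1))L_B$.
\end{corollary}

\begin{proof}
The counters evolve independently in different periods, and each period has
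$\E[V]\le1+o(1)$ when measured by the counters. Let $b_i$ and $b_i'$ be the
lengths of the first and last gap of client $i$ in a period. The $r_i$ are
bounded below, so Lemma~\ref{lem.balance} gives
$\E[b_i^3]\le Cn$ and $\E[(b_i')^3]\le Cn$. In particular, a period has no
delivery to $i$ with probability at most $C/n^2\le1/2$. By induction, the true
rescaled age at a restart has mean at most $2\E[b_i']\le Cn^{1/3}$.

The true age exceeds the counter by this amount only during the next first
gap, which is independent of it. The expected extra area per period is
therefore $O(n^{2/3})=o(n)$.
\end{proof}

\section{EXAMPLE NETWORKS}\label{sec.examples}
We first state Theorem~\ref{theo.fresh} in terms of $M$.

\begin{corollary}\label{cor.examples}
Fix $T$ and $c>0$, and let $M\to\infty$ with a fresh start. Suppose that
either (a) $\alpha_i,p_i\in[c,1]$ for all $i$, or (b) $\alpha_i=1$ and
$p_i=i/M$. If $K/M\to\infty$ and $K=M^{1+o(1)}$, then both policies are
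$(1+o(1))$-optimal.
\end{corollary}

\begin{proof}
In both cases $q_{\max}$ has order $1/M$, so $n$ has order $K/M$. In case (a),
$B$ is bounded and $\xi=O(1/M)$. In case (b), $\xi=O(M^{-1/2})$, and the sum
in \eqref{eq.hyp} equals $\sum_ip_i^{-3/4}/\sum_ip_i^{-1/2}\le4$.
\end{proof}

Case (b) with $T=2$ is the family of networks simulated in
\cite[Fig.~7]{K18}.

Theorem~\ref{theo.spread} applies, for fixed $T$, to the networks with
$\alpha_i=1$ and $p_i=(i/M)^2$, and to those with $\alpha_i=i^{-2}$ and equal
reliabilities. In both families $\mu_i$ is proportional to $1/i$ and
$D=O(1/\log M)$. Both policies are thus asymptotically optimal there over the
infinite horizon.

Finally, Corollary~\ref{cor.examples} cannot hold for all long horizons.

\begin{proposition}[Long Horizons]\label{prop.long}
Fix $p\in(0,1]$ and put $\kappa=p/7$. Let $T=1$, $p_i=p$ and
$\alpha_i=(1+\kappa i/M)^2/2$, with a fresh start. If $M\to\infty$ and
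$K/M^2\to\infty$, the objective of either policy is eventually more than
$1+p^2/700$ times the minimum.
\end{proposition}

The proof is in Appendix~\ref{app.long}. These networks satisfy case (a), so
for them the limits of many clients and of many rounds do not commute.

\section{CONCLUDING REMARKS}\label{sec.conclusion}
We proved that the Max-Weight and Whittle's Index policies can be
asymptotically optimal without any classes of identical clients. From a fresh
start, under a moment condition and over a limited horizon, the reason is that
deliveries keep their order. Over the infinite horizon, it is enough that the
ideal rates are widely spread and that frames are short relative to them.

Two questions remain open. For bounded networks with $T=1$, we do not know
where between $M^{1+o(1)}$ and $M^2$ optimality can first be lost. Also, the
proof of Proposition~\ref{prop.long} uses that two clients never receive
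packets in the same frame. It does not decide the infinite-horizon behavior of
bounded networks with $T\ge2$ and unreliable channels.

\appendices
\section{Proof of Lemma~\ref{lem.order}}\label{app.order}
All clients below are regular. Put
\[
\varepsilon_1=4n\xi/r_0\;,\qquad
\varepsilon_2=(n\varepsilon_1+2\xi)/r_*\;.
\]
Both $n\varepsilon_1$ and $\varepsilon_2$ are $O(n^3\xi)=o(\varepsilon)$. We
first prove two order properties.
\begin{enumerate}[(A)]
\item If $r_i\ge r_j+\varepsilon_1$, then $t_{m,i}\le t_{m,j}$ for every $m$.
\item If $t_{m-1,i}\le t_{m-1,j}-\varepsilon_2<\infty$, then
$t_{m,i}\le t_{m,j}$.
\end{enumerate}

For (A), use induction on $m$. The case $m=0$ is the fresh start. Suppose that
$t_{m-1,i}\le t_{m-1,j}$ but $s=t_{m,j}<t_{m,i}$. Then $i$ is left undelivered
at time $s$, and it is at least as old as $j$. By
Lemma~\ref{lem.typical}(ii),
\[
y_i(s)-y_j(s)\ge\varepsilon_1r_0/(2n)=2\xi\;,
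\]
which contradicts Remark~\ref{rem.threshold}.

For (B), property (A) gives $r_j<r_i+\varepsilon_1$. If $s=t_{m,j}<t_{m,i}$,
then $y_i(s)-y_j(s)\ge r_*\varepsilon_2-n\varepsilon_1=2\xi$, and we have the
same contradiction.

Now let $t=\tau_m(u)\le n$ and $t^-=\tau_{m-1}(u)$, so that $t^-<t$. Each of
the sets
\[
\{i:t_{m,i}\le t\}\,,\quad\{i:t_{m-1,i}\le t^-\}\,,\quad\{i:r_i\ge r(u)\}
\]
has mass at least $u$. With a strict inequality, each has mass less than $u$.

\emph{Upper bound.} Comparing masses, some client $i$ has $t_{m-1,i}\le t^-$
and $t_{m,i}\ge t$. We may also require $r_i>r(u)-\varepsilon_1$. If this
fails, then by (A) every $j$ with $r_j\ge r(u)$ has $t_{m-1,j}\le t^-$. One of
these has $t_{m,j}\ge t$, and we take it as $i$. Hence
\[
\theta(t)\ge y_i(t)\ge r(u)(t-t^-)-n\varepsilon_1\;.
\]

\emph{Lower bound.} Some client $i$ has $t_{m,i}\le t$ and
$t_{m-1,i}\ge t^-$. We may also require $r_i<r(u)+\varepsilon_1$. If this
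fails, then by (A) every $j$ with $r_j\le r(u)$ has $t_{m-1,j}\ge t^-$. One of
these has $t_{m,j}\le t$, and we take it as $i$.

If $t_{m,i}=t$, let $j=i$. Otherwise choose any $j$ with $t_{m,j}=t$. Then (A)
and (B) give $r_j<r_i+\varepsilon_1$ and
$t_{m-1,j}>t_{m-1,i}-\varepsilon_2$. In both cases,
Remark~\ref{rem.threshold} yields
\[
\theta(t+)-\xi\le y_j(t)\le(r(u)+2\varepsilon_1)(t-t^-+\varepsilon_2)\;.
\]
All error terms are $o(\varepsilon)$, so \eqref{eq.order} follows.\hfill$\square$

\section{Proof of Lemma~\ref{lem.flat}}\label{app.flat}
The sample path is fixed. In this appendix, probabilities and expectations
refer to a uniform point of $[0,n]$ or to a uniform member $I$ of
$\mathcal I$. All estimates are uniform over $\mathcal G$.

\emph{Step 1: choice of scale.} Let $N=\lceil n\rceil^4$. For $j\ge1$,
partition $[0,n]$ into $N^j$ equal intervals, and let $F_j$ equal $f(Q)$ on
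each interval $Q$ of this partition. Then $(F_j)$ is a nonnegative martingale
of mean at most one. So $\E\sqrt{F_j}$ is nonincreasing and lies in $[0,1]$.

Let $R$ be the largest integer with $nN^{-R-1}\ge\sqrt\varepsilon$. By
\eqref{eq.seq}, $R\to\infty$. There is $j\le R$ such that $F=F_j$ and
$G=F_{j+1}$ satisfy $\E\sqrt F-\E\sqrt G\le1/R$. Call the intervals of these
two partitions coarse and fine. On a coarse interval $Q$,
\[
\E\big[(\sqrt G-\sqrt F)^2\,\big|\,Q\big]
=2\sqrt F\big(\sqrt F-\E[\sqrt G\,|\,Q]\big)\;.
\]
Since $\E(\sqrt G+\sqrt F)^2\le4$, the Cauchy--Schwarz inequality gives, for
each fixed $\Lambda\ge1$,
\begin{equation}\label{eq.L1}
\E\big[|G-F|\mathbf 1\{F\le\Lambda\}\big]
\le2\big(2\sqrt\Lambda/R\big)^{1/2}\to0\;.
\end{equation}
Let $\ell\le n^{-3}$ be the coarse length, and take $\mathcal I$ from
Lemma~\ref{lem.stretch} with $\delta=\ell/n^3$. The fine length lies between
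$\sqrt\varepsilon$ and $\delta/n$, so this $\delta$ is admissible.

\emph{Step 2: position of $I$.} By parts (i) and (ii) of
Lemma~\ref{lem.stretch}, every Borel set $E$ satisfies
\begin{equation}\label{eq.inside}
\mathbb P(I\subset E)\le(1+o(1))\,\lambda(E)/n\;.
\end{equation}
By part (iii), $\E|I|\le Cn\delta$, so $|I|\le\ell/n$ with probability
$1-o(1)$. The points within $\ell/n$ of the coarse grid have $\lambda$-measure
$O(1)$. Thus, with probability $1-o(1)$, the interval $I$ lies in a single
coarse interval $Q(I)$. By \eqref{eq.inside}, each coarse interval is obtained
with probability at most $(1+o(1))\ell/n$. The law of $Q(I)$ is therefore
within $o(1)$ of uniform in total variation.

\emph{Step 3: density on $I$.} Let $I'$ be the union of the fine intervals
that meet $I$. Then $|I'|\le(1+4/n)|I|$. For any finite measure $\sigma$ on
$[0,n]$ and any $x>0$,
\begin{equation}\label{eq.max}
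\mathbb P\big(\sigma(I')>x|I'|\big)\le\frac{C\sigma([0,n])}{xn}\;.
\end{equation}
To see this, let $E$ be the union of the intervals $I'$ in question. Some
subfamily covers $E$ with overlap at most two, so
$|E|\le2\sigma([0,n])/x$. Each component of $E$ has length at least
$\delta/2\ge\varepsilon$, so $\lambda(E)\le2|E|$. Now apply
\eqref{eq.inside}.

With $\sigma=\nu$, we obtain $\mathbb P(f(I)>x)\le C/x$. Next, let $\sigma$
have density $|G-F|\mathbf 1\{F\le\Lambda\}$. By \eqref{eq.L1} and
\eqref{eq.max}, $\sigma(I')/|I'|\to0$ in probability. When $I\subset Q(I)$ and
$f(Q(I))\le\Lambda$, we have
\[
\nu(I)\le\int_{I'}G\le f(Q(I))\,|I'|+\sigma(I')\;.
\]
Hence $\min(f(I),\Lambda)$ exceeds $\min(f(Q(I)),\Lambda)$ by at most a
quantity that tends to zero in probability.

\emph{Step 4: comparison of the means.} Fix $\eta\in(0,1)$. Since
$4\varepsilon/\delta\to0$, parts (ii) and (iv) of Lemma~\ref{lem.stretch} give
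the first inequality below. The tail bound for $f(I)$ gives the second, and
Steps 2 and 3 give the third:
\begin{align*}
-o(1)&\le\E\log(f(I)+\eta)\\
&\le\E\log(\min(f(I),\Lambda)+\eta)+C/\Lambda\\
&\le\E\log(F+\eta)+C/\Lambda+o(1)\;.
\end{align*}
As $\Lambda$ is arbitrary, $\liminf\E\log(F+\eta)\ge0$. Now use $\E F\le1$ and
$\log x\le x-1-((1-x)^+)^2/2$ to get
\[
\limsup\E\big[((1-F-\eta)^+)^2\big]\le2\eta\;.
\]
As $\eta$ is arbitrary, $\E(1-F)^+\to0$.

Finally, let $t\le t'$. Keeping only the coarse intervals contained in
$[t,t')$,
\[
\theta(t')-\theta(t)=t'-t-\nu([t,t'))\le2\ell+\int_t^{t'}(1-F)^+\;.
\]
Therefore $\frac1n\int_0^n\omega_L\,dt\le2\ell+L\,\E(1-F)^+\to0$.
\hfill$\square$

\section{Proof of Proposition~\ref{prop.long}}\label{app.long}
Here frames are slots, and all clients have the same $Y\le2/p$. Put $H=6M/p$.

Suppose that some client has age at least $H$ in a given slot. In the
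preceding $\lfloor H/2\rfloor$ slots its age was at least $H/2$. The weights
differ by a factor less than two, so every client scheduled in those slots had
age at least $H/4$. Each client was therefore delivered at most twice in them.
This means at most $2M$ successes in $\lfloor3M/p\rfloor$ independent trials,
an event of probability $e^{-\Omega(M)}$. If $X$ counts the deliveries made at
age at least $H$, then $\E[X]\le Ke^{-\Omega(M)}$.

Suppose next that client $i+1$ receives two consecutive packets with no
delivery to $i$ between them. Let $h$ be its age at the second. Client $i$
then has age at least $h+1$, so
\[
\Big(1+\frac\kappa M\Big)^2\ge\frac{(h+1)(h+1+Y)}{h(h+Y)}
\ge\Big(1+\frac1{h+Y}\Big)^2 .
\]
For $M\ge2$ this gives $h\ge M/\kappa-Y\ge H$, so the delivery is counted by
$X$. Summing over adjacent pairs, the delivery counts satisfy
$N_j\le N_i+M+X$ for all $j>i$.

Let $x_i=M(\E[N_i]+1)/K$ and $\tilde x_i=\max_{j\ge i}x_j$. Since
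$K/M^2\to\infty$, we have $x_i\le\tilde x_i\le x_i+o(1)$ uniformly in $i$, and
the average of the $\tilde x_i$ is $p+o(1)$. Both $\alpha_i$ and
$1/\tilde x_i$ are nondecreasing in $i$. Also
$\sum_kh_{k,i}\ge K^2/(2(N_i+1))$. By Jensen's inequality and Chebyshev's sum
inequality,
\[
\E[J_K]\ge\frac12\sum_i\frac{\alpha_i}{\tilde x_i}
\ge\frac{1-o(1)}{2p}\sum_i\alpha_i\;.
\]
Dividing by \eqref{eq.LB},
\[
\liminf\frac{\E[J_K]}{L_B}\ge1+\frac{\kappa^2}{12(1+\kappa/2)^2}
>1+\frac{p^2}{700}\;.
\]
By Corollary~\ref{cor.restart} with $K_0=\lceil M\log M\rceil$, the minimum
objective is at most $(1+o(1))L_B$.\hfill$\square$

\end{document}
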